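# Controller Order versus Bandwidth in Robust Optimal Consensus of Identical High-order Agents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust optimal output consensus of $N$ identical uncertain minimum-phase agents of relative degree $m$ and known control direction can be achieved with $m+3$ controller states per agent. We ask how many of these states are needed. We first show that $m$ states suffice for the whole network, provided that one agent is linked both ways with all others and receives their outputs and gradient values. We then prove lower bounds, on any graph, for time-invariant $C^1$ controllers with stable closed-loop equilibria. They concern the agents $(\mathrm d/\mathrm dt-1)^my_i=bu_i$ with unknown $b\in[1,\rho]$, $\rho>1$, and quadratic costs. Fewer than $m$ states do not suffice in general. For $m\ge3$ and an optimum at the origin, the least bandwidth (largest closed-loop pole modulus) attainable with $q\ge m$ states in total is $\exp\Theta(N/q)$ as $N/q\to\infty$, with $m,\rho$ fixed. For fixed $m\ge3$, $N$ and $q\ge m-1$, it grows at least like $\rho^{(m-2)N/(2q-2)}$ as $\rho\to\infty$. This exponent is exact when $mN$ is even and $(q-1)/(m-2)$ is an integer dividing $N$.

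## 1 Introduction

In optimal consensus, a group of agents must bring their outputs to the minimizer of a sum of local costs. For high-order agents, a standard approach is to generate the optimal point in an auxiliary system and let each agent track it [2]. Tang and Zhu [1] made this approach robust under output feedback. Their agents are identical, minimum-phase and of relative degree $m$, and depend on a parameter in an arbitrary compact set. Each agent carries a two-state signal generator, an integrator and a high-gain observer of order $m$. The network thus uses $N(m+3)$ controller states.

Low order is one of the advantages pointed out in [1], so it is natural to ask how far this number can be reduced. Reduced-order protocols such as [3] shorten the observers but keep one at every agent. For exactly known systems much more is possible. A single compensator of order $m-1$ can place all poles of $N$ chains of $m$ integrators [4], and the dynamic part of a decentralized controller can often be confined to one channel [5]. These designs give no guarantee under large uncertainty. Robust high-gain designs such as [6] do, but they are applied loop by loop.

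Several limitations of a related kind are known. For a single loop, the bandwidth needed to tolerate gain variation goes back to Bode [7]. Localized consensus algorithms with fixed gains lose stability in growing networks of agents of order three or more [8]. Control energy can be exponential in the number of nodes per actuator [9], and stabilizing static gains can need exponentially many bits [10]. In our lower bounds every agent is actuated and measured, communication is unrestricted, and only the number of controller states is limited. To our knowledge, the cost of that limitation under uncertainty has not been determined.

The paper makes three contributions. All lower bounds are for time-invariant $C^1$ controllers with stable equilibria, acting on the agents $(\mathrm d/\mathrm dt-1)^my_i=bu_i$, $b\in[1,\rho]$, with quadratic costs.

- First, we reduce the total order from $N(m+3)$ to $m$ for the whole class of agents in [1], and show that $m$ is optimal (Theorem 1). Unlike the controller of [1], ours needs a spanning two-way star in the graph and transmits gradient values.
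- Second, we determine the price of this saving. For fixed $m\ge3$ and $\rho>1$, and an optimum at the origin, the least bandwidth with $q$ states is exponential in $N/q$ (Theorem 2). Hence a total order linear in $N$, as in [1], is unavoidable if the bandwidth is to stay bounded.
- Third, in the same setting we find the exact power of $\rho$ in the least bandwidth, under a divisibility and a parity condition (Theorem 3).

The constructions use the low-gain integral idea of [11, 12] and a known coefficient test for stability [16, 17]. The lower bounds use the classical length–area method [13] and the logarithmic means familiar from the theory of amoebas [14]. We apply both to the root locus, with the uncertain gain treated as a complex variable.

Sections 2 and 3 contain the tools and the formulation. Section 4 gives the results and their proofs, Section 5 two examples, and Section 6 the conclusions.

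## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Graphs and convex functions

An edge $(j,i)$ of a digraph $\mathcal G$ on $\{1,\dots,N\}$ means that agent $i$ receives signals from agent $j$. Node 1 is a *hub* if $(1,i)$ and $(i,1)$ are edges for every $i\ge2$. A differentiable $f:\mathbb R\to\mathbb R$ is *strongly convex* if $(\nabla f(x)-\nabla f(x'))(x-x')\ge l(x-x')^2$ for some $l>0$ and all $x,x'$.

### 2.2 Polynomials

A polynomial is *Hurwitz* if all its roots have negative real part. Let $a(\lambda)=\sum_{k=0}^Ma_k\lambda^k$ be real and monic. We use four known facts.

- **(P1)** If $a$ is Hurwitz, then all $a_k>0$ and $a_ka_{k+1}\ge a_{k-1}a_{k+2}$ for $1\le k\le M-2$ [15].
- **(P2)** If all $a_k>0$ and $a_ka_{k+1}\ge3a_{k-1}a_{k+2}$ for $1\le k\le M-2$, then $a$ is Hurwitz [16, 17].
- **(P3)** Every root of $a$ has modulus at most $2\max_{1\le l\le M}|a_{M-l}|^{1/l}$ (Fujiwara's bound [18]).
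- **(P4)** A polynomial of degree at most $l$ that is bounded by 1 on $[-1,1]$ has modulus at most $(2|\zeta|+1)^l$ at every $\zeta\in\mathbb C$ (a weak form of Bernstein's lemma [19]).

## 3 Problem statement

As in [1], the agents are
$$\dot x_i=A(w)x_i+B(w)u_i,\qquad y_i=C(w)x_i,\qquad i=1,\dots,N,\tag{1}$$
with $x_i\in\mathbb R^n$ and scalar $u_i,y_i$. The matrices depend continuously on an unknown parameter $w$, which is common to all agents and lies in a compact set $\mathcal W$. Put
$$d_w(s)=\det(sI-A(w)),\qquad p_w(s)=C(w)\,\mathrm{adj}(sI-A(w))\,B(w).$$
Agent $i$ has a cost $f_i$, and $y^*$ denotes the minimizer of $\sum_if_i$.

Stacking the controller states of all agents gives a *controller of order $q$*:
$$\dot\eta=\phi(\eta,y),\qquad u=\psi(\eta,y),\qquad\eta\in\mathbb R^q.\tag{2}$$
The maps $\phi,\psi$ may depend on the costs but not on $w$. They are locally Lipschitz, and $C^1$ whenever the costs are quadratic. We say that (2) *solves the robust distributed optimal output consensus (DOOC) problem* if, for every $w\in\mathcal W$:

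- (a) every closed-loop trajectory exists for all positive times and satisfies $y_i\to y^*$ for all $i$;
- (b) the closed loop has an equilibrium, and all its equilibria are Lyapunov stable.

Our lower bounds use the family
$$\Big(\frac{\mathrm d}{\mathrm dt}-1\Big)^my_i=bu_i,\qquad b\in[1,\rho],\quad\rho>1,\tag{3}$$
with state $x_i=(y_i,\dots,y_i^{(m-1)})$. Suppose that a controller solves the problem for (3) with $f_i(y)=y^2/2$. Its *bandwidth* is the supremum, over all $b$ and all equilibria, of the spectral radius of the closed-loop Jacobian. Let $R^*(N,q,\rho)$ be the infimum of the bandwidth over such controllers of order $q$. It is nonincreasing in $q$, since constant states can be appended to a controller.

**Remark 1.** Condition (a) is the goal of [1]. Condition (b) expresses that the design has fixed gains. It permits conserved quantities, such as the sum of the dual variables in the generator of [1], but it excludes adaptive laws whose low-gain equilibria are unstable. No information constraint is imposed on (2), so the lower bounds hold on every graph.

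## 4 Main Results

We first describe a controller by a polynomial in two variables. We then construct suitable polynomials of low order, and finally bound the roots of all such polynomials. The constructions use the following assumptions.

**Assumption 1.** Every $f_i$ is strongly convex and has a globally Lipschitz gradient.

**Assumption 2.** Node 1 is a hub of $\mathcal G$.

**Assumption 3.** For every $w\in\mathcal W$, $p_w$ is Hurwitz, of degree $n-m$, and has leading coefficient $b_1(w)>0$.

Assumptions 1 and 3 are those of [1], and the family (3) satisfies Assumption 3.

### 4.1 Polynomial description of controllers

Let $\mathcal F_{N,q}$ be the set of real polynomials
$$F(s,t)=\sum_{\nu=0}^Nc_\nu(s)\,t^{N-\nu},\qquad c_0\text{ monic of degree }q,\quad\deg c_\nu\le q.$$
This set is invariant under translation of $s$.

The linearization of (2) at an equilibrium is $u=-K(s)y$, where $K(s)=-\psi_y-\psi_\eta(sI-\phi_\eta)^{-1}\phi_y$. We associate with it
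$$F(s,t)=\det\begin{bmatrix}sI-\phi_\eta&-\phi_y\\-\psi_\eta&tI-\psi_y\end{bmatrix}=\det(sI-\phi_\eta)\det(tI+K(s)).\tag{4}$$
Then $F\in\mathcal F_{N,q}$ and $c_0(s)=\det(sI-\phi_\eta)$. The closed-loop Jacobian has characteristic polynomial
$$\Delta_w=c_0\det(d_wI+p_wK)=\sum_{\nu=0}^Nc_\nu\,p_w^\nu\,d_w^{N-\nu}.\tag{5}$$

Conversely, every $F\in\mathcal F_{N,q}$ can be realized on a star. Choose distinct real numbers $\mu_1,\dots,\mu_N$. The polynomials
$$\Pi_1(t)=\prod_{i=2}^N(t+\mu_i),\qquad\Pi_j(t)=\frac{\mu_j-\mu_1}{t+\mu_j}\,\Pi_1(t)\quad(2\le j\le N)$$
form a basis of the polynomials of degree less than $N$. Hence there are $v_j(s)$ of degree at most $q$ with
$$F(s,t)=c_0(s)\,t\,\Pi_1(t)+\sum_{j=1}^Nv_j(s)\Pi_j(t).\tag{6}$$
We propose the controller
$$\begin{aligned}
u_1&=-\sum_{j=1}^N\frac{v_j(s)}{c_0(s)}\,(y_j-z),\qquad\dot z=-\varepsilon\sum_{j=1}^N\nabla f_j(y_j),\\
u_i&=-\mu_1(y_1-z)-\mu_i(y_i-y_1),\qquad i=2,\dots,N.
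\end{aligned}\tag{7}$$
The filter defining $u_1$ has one output, and we realize it in observer form with $q$ states. All states are located at the hub, which broadcasts $y_1$ and $z$. Every other agent is memoryless and reports $y_i$ and $\nabla f_i(y_i)$.

**Lemma 1.** Suppose that Assumptions 1 and 2 hold, $F\in\mathcal F_{N,q}$, and the polynomial $\Delta_w$ in (5) is Hurwitz for all $w\in\mathcal W$.

(i) With $z$ removed ($z\equiv0$), the controller (7) has order $q$ and closed-loop characteristic polynomial $\Delta_w$.

(ii) Suppose also that $c_0(0)\ne0$, $F(0,-\mu_1)=0$, and
$$\tau(w):=\frac{\mu_1p_w(0)}{d_w(0)+\mu_1p_w(0)}>0\quad\text{for all }w\in\mathcal W.$$
Then, for all small $\varepsilon>0$, the controller (7) of order $q+1$ solves the robust DOOC problem with a globally exponentially stable equilibrium. For quadratic costs, the closed-loop poles tend to the roots of $s\Delta_w(s)$ as $\varepsilon\to0$, uniformly in $w$.

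**Proof.** Write (7) as $u=-K(s)(y-z\mathbf 1)$. The first row of $K$ is $(v_j/c_0)_j$. For $i\ge2$ we have $K_{i1}=\mu_1-\mu_i$ and $K_{ii}=\mu_i$, and all other entries vanish. Taking a Schur complement shows that $c_0\det(tI+K)$ equals the right side of (6). This proves (i).

For (ii), note that $\Pi_j(-\mu_1)=\Pi_1(-\mu_1)\neq0$ for all $j$. Evaluating (6) at $(0,-\mu_1)$ gives $\sum_jv_j(0)=\mu_1c_0(0)$. Therefore $K(0)\mathbf 1=\mu_1\mathbf 1$.

The agents and the filter form a system $\dot X=\mathcal A_wX+\mathcal B_wz$, $y=\mathcal C_wX$, whose characteristic polynomial is $\Delta_w$. For constant $z$ its steady state satisfies
$$\big(d_w(0)I+p_w(0)K(0)\big)y=\mu_1p_w(0)z\mathbf 1.$$
The matrix on the left is invertible because $\Delta_w(0)\ne0$, and it has $\mathbf 1$ as an eigenvector. So the steady-state output is $\tau(w)z\mathbf 1$.

Put $\tilde z=z-y^*/\tau(w)$, $\xi=X+\mathcal A_w^{-1}\mathcal B_wz$ and $G=\sum_i\nabla f_i(y_i)$. Then
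$$y=(y^*+\tau(w)\tilde z)\mathbf 1+\mathcal C_w\xi,\qquad\dot\xi=\mathcal A_w\xi-\varepsilon\mathcal A_w^{-1}\mathcal B_wG,\qquad\dot{\tilde z}=-\varepsilon G.$$
By Assumption 1 and $\sum_i\nabla f_i(y^*)=0$,
$$\tilde zG\ge\alpha_1\tilde z^2-\alpha_2|\tilde z|\,\|\xi\|,\qquad|G|\le\alpha_2(|\tilde z|+\|\xi\|).$$
Here and below, the positive constants $\alpha_j$ are independent of $w$ by compactness. Let $\mathcal A_w^{\mathrm T}P_w+P_w\mathcal A_w=-I$ and $V=\xi^{\mathrm T}P_w\xi+\tilde z^2/2$. Then
$$\dot V\le-\|\xi\|^2-\varepsilon\alpha_1\tilde z^2+\varepsilon\alpha_3\|\xi\|(|\tilde z|+\|\xi\|),$$
which is negative definite for small $\varepsilon$. Finally, at $\varepsilon=0$ the Jacobian is block triangular with diagonal blocks $\mathcal A_w$ and $0$. This gives the statement about the poles. ∎

### 4.2 A controller with $m$ states

For $F\in\mathcal F_{N,q}$ put $M=mN+q$ and
$$\chi_F(\lambda,b)=b^NF(\lambda,\lambda^m/b).$$
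For the agents (3), the polynomial $F(s-1,t)$ gives the characteristic polynomial $\chi_F(s-1,b)$. A real polynomial is of the form $\chi_F$ exactly when it is monic of degree $M$ in $\lambda$ and each of its monomials $\lambda^kb^\nu$ satisfies
$$0\le\nu\le N,\qquad0\le j:=k-m(N-\nu)\le q.\tag{8}$$
This monomial corresponds to $\lambda^jt^{N-\nu}$ in $F(\lambda,t)$.

**Lemma 2.** Let $\rho\ge1$. Suppose that $g=1$, or that $m\ge3$ and $g\in\{1,\dots,N\}$. Put $q=g(m-2)+1$ and $T=\lceil N/g\rceil$. There is $F\in\mathcal F_{N,q}$ with the following properties.

(i) For $b\in[1,\rho]$, all roots of $\chi_F(\cdot,b)$ satisfy $\operatorname{Re}\lambda<-1$.

(ii) For each $\lambda_0\in\{-1,0\}$ we have $c_0(\lambda_0)\ne0$, and $F(\lambda_0,-\mu)=0$ for some $\mu>1$.

(iii) If $m\ge3$, the roots in (i) satisfy $|\lambda|\le2\cdot100^M\rho^\Lambda$, where $\Lambda=T/2$ if $gmT$ is even and $\Lambda=(T+1)/2$ otherwise.

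**Proof.** *Step 1: construction.* A *block of size* $g'$ is the word consisting of $g'(m-2)+1$ zeros followed by $1,0,1,\dots,0,1$ with $g'$ ones. Its length is $g'm$. Form $h_0,\dots,h_{M-1}$ from one block of size $N-(T-1)g$, then $T-1$ blocks of size $g$, then $q$ zeros. Define
$$\sigma_0=\sigma_1=0,\qquad\sigma_{k+2}=\sigma_k+\max\{h_k-h_{k+2},0\},$$
$$r_k=100^{k+1}\rho^{\sigma_k}b^{h_k},\qquad a_M=1,\qquad a_k(b)=r_kr_{k+1}\cdots r_{M-1}.$$
For $b\in[1,\rho]$ we have
$$r_k\ge100^{k+1},\qquad r_{k+2}\ge10^4r_k.\tag{9}$$

The coefficient $a_k$ is a multiple of $b^{\nu_k}$, where $\nu_k=h_k+\dots+h_{M-1}$. The number $j_k=k-m(N-\nu_k)$ starts at 0 and has increments $1-mh_k$. Over a block of size $g'$ it rises to $g'(m-2)+1\le q$, and after the successive ones it equals $(g'-1)(m-2),\dots,0$. Over the final zeros it rises to $q$. Thus (8) holds, and in particular $\nu_m\in\{N-1,N\}$.

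Put $\tilde a_m=\frac12\big(a_m(b)+a_m(1)b^{N-1}\big)$, and $\tilde a_k=a_k$ for $k\ne m$. The monomial $\lambda^mb^{N-1}$ also satisfies (8). So $\sum_k\tilde a_k\lambda^k=\chi_F$ for some $F\in\mathcal F_{N,q}$. On $[1,\rho]$ we have $a_k/2\le\tilde a_k\le a_k$.

*Step 2: proof of (i).* The coefficient of $s^k$ in $\chi_F(s-1,b)$ is
$$\hat a_k=\sum_{l\ge0}(-1)^l\binom{k+l}{l}\tilde a_{k+l}.$$
By (9) and $\binom{k+l}l\le(k+1)^l$, the term of index $l$ has modulus at most $100^{-l}a_k$. Hence $a_k/3\le\hat a_k\le2a_k$, and
$$\frac{\hat a_k\hat a_{k+1}}{\hat a_{k-1}\hat a_{k+2}}\ge\frac1{36}\,\frac{r_{k+1}}{r_{k-1}}>3.$$
Now (P2) applies.

*Step 3: proof of (ii).* In this step all $a_k$ are evaluated at $b=1$. By (9), the constant term dominates the sum of the others both in $c_0(\lambda_0)=\sum_{j=0}^qa_{mN+j}\lambda_0^j$ and in $F(\lambda_0,-1)$. So both numbers are positive.

We have $a_k/a_0\le10^{-k(k+1)}$, with equality for $k=m$ because $\sigma_0=\dots=\sigma_{m-1}=0$. Put $t_0=4\cdot10^{m(m+1)}$ and consider $F(\lambda_0,-t_0)$. The constant term is $a_0$. The monomial $t$ has coefficient at least $a_m/2$, so it contributes at most $-2a_0$.

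For each $k\ge1$ there is at most one further term, and its modulus is at most $0.4^ka_0$. For $k\le m$ this holds because the term does not contain $t$. For $k>m$ the power of $t$ is at most $k/m$, so the modulus is at most $4^k10^{-k(k-m)}a_0$. Thus $F(\lambda_0,-t_0)\le(1-2+\frac23)a_0<0$, and there is a root $-\mu\in(-t_0,-1)$.

*Step 4: proof of (iii).* By (P3) and (9), the roots have modulus at most $2\max\{r_{M-1},\sqrt{r_{M-1}r_{M-2}}\}$. Let $m\ge3$. Then $h_{M-1}=h_{M-2}=0$, and $h_k>h_{k+2}$ holds exactly at the ends of the blocks, that is, at
$$k=mN-1-lgm,\qquad0\le l<T.$$
Hence $\sigma_{M-1}+\sigma_{M-2}=T$. For such $k$, the difference $M-1-k=q+lgm$ is even exactly when $gm$ is odd and $l$ is even. So $\sigma_{M-1}=0$ if $gm$ is even, and $\sigma_{M-1}=\lceil T/2\rceil$ otherwise. In both cases $\max\{\sigma_{M-1},T/2\}=\Lambda$. ∎

**Theorem 1.** (i) Under Assumptions 1–3, the robust DOOC problem for (1) is solved by a controller (7) of total order $m$, with global exponential stability.

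(ii) For any $N$, no controller (2) of order less than $m$ solves the problem for (3) with the costs $f_i(y)=(y-1)^2/2$.

**Proof.** (i) After scaling the input we may assume that $b_1(w)\in[1,\rho]$ for some $\rho$. Take $F$ from Lemma 2 with $g=1$, so that $q=m-1$. For $\gamma>0$, the polynomial $F_\gamma=\gamma^MF(s/\gamma,t/\gamma^m)$ belongs to $\mathcal F_{N,q}$. Its polynomial (5) is
$$\Delta_{w,\gamma}(s)=\sum_\nu\gamma^{q+m\nu}c_\nu(s/\gamma)\,p_w(s)^\nu d_w(s)^{N-\nu},$$
of degree $nN+q$. Along any sequence with $\gamma\to\infty$ and $w\to\bar w$,
$$\gamma^{-M}\Delta_{w,\gamma}(s)\to c_N(0)\,p_{\bar w}(s)^N,\qquad\gamma^{-nN-q}\Delta_{w,\gamma}(\gamma s)\to s^{(n-m)N}\chi_F(s,b_1(\bar w))$$
locally uniformly. Here $c_N(0)=\chi_F(0,1)>0$.

By Rouché's theorem, $(n-m)N$ roots converge to the roots of $p_{\bar w}^N$. Another $M$ roots, divided by $\gamma$, converge to the roots of $\chi_F(\cdot,b_1(\bar w))$. These are all the roots, and they eventually lie in the open left half-plane. By compactness, $\Delta_{w,\gamma}$ is Hurwitz for all $w$ once $\gamma$ is large.

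Take $\mu$ from Lemma 2(ii) with $\lambda_0=0$, and put $\mu_1=\gamma^m\mu$. Since $p_w(0)>0$, we have $\tau(w)\to1$ uniformly as $\gamma\to\infty$. Lemma 1(ii), applied to $F_\gamma$, gives the controller.

(ii) Suppose that a controller of order $q\le m-1$ solves the problem. For each $b$ choose an equilibrium, with controller state $\eta(b)$. By (a) its output is $\mathbf 1$, so
$$\phi(\eta(b),\mathbf 1)=0,\qquad\psi(\eta(b),\mathbf 1)=(-1)^mb^{-1}\mathbf 1.$$
The points $\eta(b)$ are therefore distinct, and in particular $q\ge1$. There are uncountably many of them, so some $\eta(b_0)$ is a non-isolated zero of $\phi(\cdot,\mathbf 1)$. By the inverse function theorem, $\phi_\eta$ is singular there, that is, $c_0(0)=0$.

Let $\Delta$ be the characteristic polynomial at this equilibrium. By (5) and $q<m$, it equals $c_0(s)(s-1)^{mN}$ plus a polynomial of degree less than $mN$. Hence the expansion of $\Delta(s)/\big(s(s-1)^{mN}\big)$ at infinity has no $s^{-1}$ term.

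On the other hand, (b) implies that $\Delta$ has no root with positive real part. So its coefficients are nonnegative, and it is monic of degree $mN+q$. The expansion of $1/\big(s(s-1)^{mN}\big)$ consists of the powers $s^{-l}$ with $l>mN$, all with positive coefficients. The $s^{-1}$ coefficient of the product is thus positive, a contradiction. ∎

**Remark 2.** One integrator suffices because the agents share $w$, and hence share their steady-state input. If agents may forward signals without delay, then (7) runs on any strongly connected digraph with no additional state.

### 4.3 Bandwidth in large networks

The gains of Lemma 2 grow very rapidly with $N$. We now show that, for $m\ge3$, no design avoids an exponential bandwidth.

**Lemma 3.** Suppose that a controller of order $q$ solves the problem for (3) with $f_i(y)=y^2/2$ and has bandwidth $R<\infty$. Put $\kappa=1+R$. Then there is $F\in\mathcal F_{N,q}$ such that
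$$\chi_F(\lambda,b)=0,\quad b\in[1,\rho]\quad\Longrightarrow\quad\operatorname{Re}\lambda\le-1,\quad|\lambda|\le\kappa.\tag{10}$$

**Proof.** Take an equilibrium for $b=1$. By (a) it has $y=0$, so all $x_i$ and $u_i$ vanish. It is therefore an equilibrium for every $b$, with the same controller linearization. By (b), the eigenvalues of the Jacobian satisfy $\operatorname{Re}s\le0$, and they also satisfy $|s|\le R$. It remains to substitute $s=\lambda+1$ in (4) and (5). ∎

Below we write $\chi_F=\sum_ka_k(b)\lambda^k$ and $L=\log\rho$. By (8), $a_0=c_N(0)b^N$. Under (10), all $a_k$ are positive on $[1,\rho]$. Applied to $a_{mN-1}$, this forces $q\ge m-1$.

**Lemma 4.** If $m\ge3$ and $F\in\mathcal F_{N,q}$ satisfies (10), then
$$\kappa\ge\frac{\rho-1}{8\rho^{5/4}}\,\rho^{\frac{(m-2)N}{8q}}.$$

**Proof.** Let $b$ range over the complex annulus $1\le|b|\le\rho$. The roots $\lambda_1,\dots,\lambda_M$ of $\chi_F(\cdot,b)$ are nonzero. Outside a finite exceptional set they are locally holomorphic in $b$. Put $t_k=\lambda_k^m/b$, so that $F(\lambda_k,t_k)=0$. We estimate from both sides
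$$I=\int_0^L\!\!\int_0^{2\pi}\sum_{k=1}^M\Big|\frac{b\,t_k'(b)}{t_k(b)}\Big|^2\,\mathrm d\theta\,\mathrm d\beta,\qquad b=e^{\beta+\mathrm i\theta}.$$

*Step 1: the range of the $t_k$.* Put $\Gamma=8\rho/(\rho-1)$. By (P4) and an affine change of variable, a polynomial of degree at most $l$ that is bounded by 1 on $[1,\rho]$ is bounded by $\Gamma^l$ on the disc of radius $\rho$ about 0.

By (8), $a_{M-l}$ has degree at most $l/m$ in $b$, and $a_l/a_0$ is a polynomial of degree at most $l/m$ in $1/b$. By Newton's identities, the same is true of $\sum_k\lambda_k^l$ and $\sum_k\lambda_k^{-l}$, respectively. Hence $\sum_kt_k^{-l}$ is a polynomial in $b$, and $\sum_kt_k^l$ is a polynomial in $\rho/b$, both of degree at most $l$.

For $b\in[1,\rho]$, (10) bounds these two sums by $M\rho^l$ and $M\kappa^{ml}$. On the annulus the same bounds hold with an extra factor $\Gamma^l$. Since $\limsup_l|\sum_k\zeta_k^l|^{1/l}=\max_k|\zeta_k|$ for any complex numbers $\zeta_k$, we obtain
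$$(\rho\Gamma)^{-1}\le|t_k|\le\kappa^m\Gamma.\tag{11}$$

*Step 2: an upper bound for $I$.* The integral $I$ is the area, counted with multiplicity, covered by the functions $\log t_k$ on the cylinder $\mathbb C/2\pi\mathrm i\mathbb Z$.

Fix $t\neq0$ with $F(\cdot,t)\not\equiv0$, which excludes only finitely many values. If $t_k(b)=t$, then $\lambda=\lambda_k(b)$ is a root of $F(\cdot,t)$, and it determines $b=\lambda^m/t$. Suppose that $r$ branches take the value $\lambda$ at a non-exceptional $b$. Then $\chi_F$ vanishes to order $r$ at $(\lambda,b)$ as a function of two variables. The change of variables $(\lambda,b)\mapsto(\lambda,t)$ is biholomorphic, so $\lambda$ is a root of $F(\cdot,t)$ of multiplicity at least $r$.

Thus almost every value $t$ is taken at most $q$ times. With (11), this gives
$$I\le2\pi q\,(m\log\kappa+L+2\log\Gamma).\tag{12}$$

*Step 3: a lower bound for $I$.* Fix $\beta$ such that the circle $|b|=e^\beta$ avoids the exceptional set. Continue the roots once around it, starting at $b=e^\beta$, and let $2\pi\delta_k$ be the increment of $\arg\lambda_k$. The increment of $\arg t_k$ is $2\pi(m\delta_k-1)$. By the Cauchy–Schwarz inequality, the inner integral in $I$ is at least $2\pi\sum_k(m\delta_k-1)^2$.

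The product of the roots is $\pm c_N(0)b^N$, so $\sum_k\delta_k=N$. The continuation permutes the roots at $b=e^\beta$, whose arguments lie in $(\pi/2,3\pi/2)$. Hence there are integers $n_k$ with $|\delta_k-n_k|<1/2$ and $\sum_kn_k=N$. With $\alpha=1/(2m-2)$ we have
$$(\delta_k-\alpha)^2\ge(\tfrac12-\alpha)^2n_k.$$
This is trivial for $n_k\le0$. For $n_k\ge1$ it follows from $\delta_k-\alpha\ge n_k(\frac12-\alpha)$. Summing over the $mN+q$ indices gives $\sum_k\delta_k^2\ge\frac{mN}{4(m-1)}-q\alpha^2$. Therefore
$$\sum_k(m\delta_k-1)^2\ge\frac{m(m-2)^2N}{4(m-1)}+q(1-m^2\alpha^2).$$

Integrating over $\beta$ and comparing with (12), we find
$$\log\kappa\ge\Big(\frac{(m-2)^2N}{4(m-1)q}-m\alpha^2\Big)L-\frac2m\log\Gamma.$$
For $m\ge3$ we have $\frac{m-2}{m-1}\ge\frac12$, $m\alpha^2<\frac14$ and $\frac2m<1$. The claim follows. ∎

**Theorem 2.** Let $3\le m\le q\le N$ and $\rho>1$. Then
$$\frac{\rho-1}{8\rho^{5/4}}\,\rho^{\frac{(m-2)N}{8q}}-1\ \le\ R^*(N,q,\rho)\ \le\ \big(10^{4m}\rho\big)^{\frac{mN}{q}}.$$
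Under Assumption 2, the upper bound is met by a controller (7) of order at most $q$. After adjusting only $\varepsilon$, this controller solves the problem for (3) with any costs satisfying Assumption 1.

**Proof.** The lower bound follows from Lemmas 3 and 4.

For the upper bound put $J=\lfloor(q-1)/(m-1)\rfloor$, so that $1\le J\le N$ and $q\le2J(m-1)$. Write $N$ as a sum of $J$ positive integers, each at most $N'=\lceil N/J\rceil$. Apply Lemma 2 with $g=1$ to each of them, and let $F\in\mathcal F_{N,J(m-1)}$ be the product of the resulting polynomials. It inherits properties (i) and (ii) of that lemma.

Apply Lemma 1(ii) to $F(s-1,t)$, with $\mu_1>1$ taken from Lemma 2(ii) at $\lambda_0=-1$. Its hypotheses hold, since $\tau=\mu_1b/(\mu_1b+(-1)^m)>0$. The controller has order $J(m-1)+1\le q$. For small $\varepsilon$, Lemma 2(iii) bounds its bandwidth by
$$2\cdot100^{m(N'+1)-1}\rho^{(N'+1)/2}+2\le(10^{4m}\rho)^{(N'+1)/2}.$$
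Finally, $N'+1\le2(m-1)N/q+2\le2mN/q$. ∎

For fixed $m\ge3$ and $\rho>1$, a bounded bandwidth is therefore possible exactly when $q=\Omega(N)$. A bandwidth polynomial in $N$ is possible exactly when $q=\Omega(N/\log N)$.

**Remark 3.** In Lemma 3, $q$ may be replaced by the McMillan degree of $K(s)$, since passing to a minimal realization only removes closed-loop poles. The states of a signal generator that is not driven by the measured outputs, as in [1, 2], therefore do not help. The bound applies to the tracking layer alone.

**Remark 4.** The exponential growth needs both uncertainty and $m\ge3$. If $b=1$ is known, then $(\lambda+2)^M$ is of the form $\chi_F(\lambda,1)$ with $q=m-1$, and Lemma 1(i) gives bandwidth 1. If $m=1$, the law $u_i=-2y_i$ has bandwidth $2\rho-1$.

If $m=2$, take $q=1$ and $M=2N+1$. Let $E$ and $O$ be the even and odd parts of $(\lambda+M)^M$. The polynomial $b^N\big[E(\lambda/\sqrt b)+\sqrt b\,O(\lambda/\sqrt b)\big]$ is monic and satisfies (8). With $\zeta=\lambda/(M\sqrt b)$, its roots obey
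$$\Big|\frac{1+\zeta}{1-\zeta}\Big|^M=\frac{\sqrt b-1}{\sqrt b+1}.$$
So $\zeta$ lies on the circle with diameter $[-1/h,-h]$, where $h=\tanh\big(M^{-1}\operatorname{artanh}b^{-1/2}\big)$, and $h=1$ if $b=1$. Concavity of $\tanh$ gives $h>1/(M\sqrt b)$. Hence $\operatorname{Re}\lambda<-1$ and $|\lambda+1|\le|\lambda|\le M^2b$. Thus $R^*(N,1,\rho)\le(2N+1)^2\rho$.

### 4.4 Bandwidth under large uncertainty

The exponents of $\rho$ in Theorem 2 differ by a constant factor. For fixed $N$ and $q$, a different argument gives the sharp value.

**Lemma 5.** Let $m\ge3$, and let $F\in\mathcal F_{N,q}$ satisfy (10). There is $C_0>0$, depending only on $m,N,q$, such that
$$\kappa\ge C_0^{-1}\rho^{\max\left\{\frac12,\ \frac{(m-2)N}{2(q-1)}\right\}}.$$
If $m$ and $q$ are even, then $q-1$ may be replaced by $q-2$.

**Proof.** All constants in this proof depend only on $m,N,q$. Since $\kappa\ge1$, we may assume that $L>L_0:=2N(M+1)+1$.

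*Step 1: piecewise linear coefficients.* Put
$$\ell_k(\beta)=\frac1{2\pi}\int_0^{2\pi}\log|a_k(e^{\beta+\mathrm i\theta})|\,\mathrm d\theta.$$
By Jensen's formula, $\ell_k$ is continuous and piecewise linear. Its right derivative $\nu_k(\beta)$ is the number of zeros of $a_k$ in $|b|\le e^\beta$. This integer is nondecreasing in $\beta$ and lies between the least and greatest exponents in $a_k$. So (8) gives
$$0\le\nu_k\le N,\qquad j_k:=k-m(N-\nu_k)\in[0,q].$$

Call $\beta$ *good* if it has distance at least 1 from the breakpoints of all the $\ell_k$. At a good $\beta\in[0,L]$ we have $|\log a_k(e^\beta)-\ell_k(\beta)|\le N$, because each nonzero root of $a_k$ contributes at most $|\log(1-e^{-1})|<1$. There are at most $N(M+1)$ breakpoints. Hence every point of $[0,L]$ is within $L_0$ of a good point of $[0,L]$.

For $1\le k\le M-2$ put $D_k=\ell_k+\ell_{k+1}-\ell_{k-1}-\ell_{k+2}$. Since $\ell_M=0$, their sum is $\ell_{M-2}+\ell_2-\ell_0$. By (10), $a_{M-2}\le M^2\kappa^2$ and $a_2/a_0\le M^2$ on $[1,\rho]$. We apply these bounds and (P1) at good points, and extend them to the other points using the bound on the slopes. This gives
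$$D_k\ge-C_1,\qquad\sum_kD_k\le2\log\kappa+C_1\qquad\text{on }[0,L].\tag{13}$$

*Step 2: a monotone quantity.* Let $J_k(\beta)$ be nondecreasing step functions with values in $[0,\bar J]$, and put
$$S=\sum_{k=1}^{M-2}(D_k+C_1)J_k.$$
By (13), all jumps of $S$ are upward and $0\le S\le\bar J(2\log\kappa+C_2)$. Therefore, if $S'\ge\omega$ away from finitely many points, then
$$\log\kappa\ge\frac{\omega}{2\bar J}\,L-\frac{C_2}2.\tag{14}$$

Put $h_k=\nu_k-\nu_{k+1}$ and $H_k=h_k+h_{k+1}$. Since $m\ge3$, (8) gives $\nu_0=\nu_1=\nu_2=N$ and $\nu_{M-2}=\nu_{M-1}=\nu_M=0$. So the $H_k$ sum to $N$ over the odd indices, and also over the even indices. Moreover, $H_k^2\ge H_k$ and $j_k-j_{k+2}=mH_k-2$. As $D_k'=h_{k+1}-h_{k-1}$, summation by parts gives
$$S'=\sum_{k=2}^{M-3}h_k(J_{k-1}-J_{k+1}).$$

*Step 3: three choices of weights.* First take $J_k=\nu_k+\nu_{k+1}$ and $\bar J=2N$. Then $S'=\sum_kH_k^2\ge2N$, and (14) gives the exponent $1/2$.

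Next take $J_k=j_k+j_{k+1}-1$. Since $j_{k+1}-j_k=1-mh_k\ne0$, we may take $\bar J=2q-2$. Then
$$S'=\sum_kH_k(mH_k-2)\ge2(m-2)N,$$
and (14) gives the exponent $(m-2)N/(2q-2)$.

Finally, let $m$ and $q$ be even. Let $k'$ be the odd member of $\{k,k+1\}$, and take $J_k=2(j_{k'}-1)$. The integer $j_{k'}$ is odd, so we may take $\bar J=2q-4$. Now
$$S'=2\sum_{k\text{ odd}}H_k(mH_k-2)\ge2(m-2)N,$$
and (14) gives the last assertion. ∎

**Theorem 3.** Let $m\ge3$ and $q\ge m-1$. There is $C_0>0$, depending only on $m,N,q$, such that the following statements hold for all $\rho>1$.

(i) We have
$$1+R^*(N,q,\rho)\ge C_0^{-1}\rho^{\max\left\{\frac12,\ \frac{(m-2)N}{2(q-1)}\right\}}.$$
If $m$ and $q$ are even, then $q-1$ may be replaced by $q-2$.

(ii) Suppose that $q=g(m-2)+1$, where the integer $g$ divides $N$, and that $mN$ is even. Then
$$C_0^{-1}\rho^{\frac{(m-2)N}{2(q-1)}}\ \le\ 1+R^*(N,q,\rho)\ \le\ C_0\,\rho^{\frac{(m-2)N}{2(q-1)}}.$$

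(iii) In the situation of (ii) and under Assumption 2, a controller (7) of order $q+1$ meets the same upper bound. After adjusting only $\varepsilon$, it solves the problem for (3) with any costs satisfying Assumption 1. If $m$ is even, its exponent of $\rho$ is optimal among all controllers of order $q+1$.

**Proof.** Part (i) follows from Lemmas 3 and 5.

In (ii) we have $T=N/g$, and $gmT=mN$ is even. So Lemma 2 holds with
$$\Lambda=\frac N{2g}=\frac{(m-2)N}{2(q-1)}.$$
Apply Lemma 1(i) to $F(s-1,t)$. This gives a stabilizing linear controller of order $q$, which solves the problem for $f_i(y)=y^2/2$ with the required bandwidth.

For (iii), apply Lemma 1(ii) instead, as in the proof of Theorem 2. If $m$ is even, then $q+1$ is even. The last sentence of (i), applied at order $q+1$, then gives the matching lower bound. ∎

## 5 Examples

The following two examples can be checked by hand.

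*Example 1.* Take the vertical motion of the four aircraft in [1, Example 1], with unit nominal mass and gravity omitted. Then $\ddot y_i=bu_i$ with $b\in[\frac12,2]$. Let
$$F(s,t)=(t+1)(t+3)(t+5)(t+7)+s\,(t+2)(t+4)(t+6)(t+8).$$
By the Hermite–Biehler theorem [18], $b^4F(s,s^2/b)$ is Hurwitz for every $b>0$. Choose $\mu_i=2i-1$ and write $e_i=y_i-z$. Then (6) and (7) give
$$(s+1)u_1=-(1+5s)e_1+\frac s{16}(15e_2+9e_3+5e_4),$$
$$u_i=-e_1-(2i-1)(y_i-y_1)\quad(i=2,3,4),\qquad\dot z=-\varepsilon\sum_i\nabla f_i(y_i).$$
Here $F(0,-1)=0$ and $\tau=1$, so Lemma 1(ii) applies for small $\varepsilon$. On a star, this controller has 2 states, whereas the design of [1] has 20.

*Example 2.* Consider (3) with $m=4$ and $N=12$. By Theorem 3, the least bandwidth grows like $\rho^\Lambda$ as $\rho\to\infty$, with the following exact exponents.

| Total order | 4 | 6 | 8 | 10 | 14 | 26 or more |
|---|---|---|---|---|---|---|
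| $\Lambda$ | 6 | 3 | 2 | 3/2 | 1 | 1/2 |

Each exponent is attained by a controller (7), while the design of [1] has 84 states. For a larger network, take $m=4$, $N=1000$ and $\rho=100$. By Theorem 2, every controller with at most 50 states has bandwidth above $3\times10^8$.

## 6 Conclusion

We have studied how far the order of the robust optimal consensus controller of [1] can be reduced. On graphs with a hub, $m$ states suffice for any number of identical agents, and this number is optimal for $C^1$ time-invariant controllers with stable equilibria. For the family (3) with $m\ge3$, sharing $q$ states among $N$ agents costs a bandwidth exponential in $N/q$. The exact power of the gain uncertainty was found under the conditions of Theorem 3(ii). It remains open to find this power for the other orders, to find the least order on sparse graphs without forwarding, and to treat adaptive and time-varying controllers.
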